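\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\mub}{{\boldsymbol{\mu}}}
\newcommand{\nub}{{\boldsymbol{\nu}}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\uf}{\ub_{\mub,\nub}}
\newcommand{\dod}{\mathbf{V}}
\newcommand{\mass}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sm}{\mathscr{S}_{\mub}}
\newcommand{\amb}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Learning the deep orthogonal decomposition: a sharp count of the snapshots needed to reach the Kolmogorov width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Deep Orthogonal Decomposition (DOD) uses a neural network to attach $n$ basis vectors to each slice of a solution manifold. Its main theorem states that some network has a mean error exceeding the mean Kolmogorov $n$-width of the slices by less than $\eps$. We prove a stronger inequality, in which errors below the width cannot compensate for errors above it, and we prove it for a network computed from random snapshots. We also determine how many snapshots this takes, up to logarithmic factors and jointly in $n$ and $\eps$. If the slices depend on $p$ parameters in an $\alpha$-H\"older way, the answer is $\eps^{-p/\alpha}\min\{(n/\eps)^{4/3},n/\eps^2\}$. If the individual solutions do, it is $\eps^{-p/\alpha}\min\{n^{3/2}/\eps,n/\eps^2\}$. Neither bound involves the size of the discretization, the number of remaining parameters, or a spectral gap. For fixed $n$, both improve on the order $\eps^{-p/\alpha-2}$ obtained from the known results on subspace learning.
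\end{abstract}

\section{Introduction}

Tasks such as uncertainty quantification and optimal control require a parametrized partial differential equation (PDE) to be solved many times, which is often too expensive for a full order model (FOM). Reduced order models (ROMs) lower the cost by working in a small subspace, extracted from a limited number of FOM simulations, or \textit{snapshots}. The best worst-case accuracy that a subspace of dimension $n$ can offer is the Kolmogorov $n$-width $d_n$ of the solution manifold.

Franco, Manzoni, Zunino and Hesthaven \cite{dod} considered problems where this width decays slowly because of a few geometrical parameters $\mub$. Once these are frozen, the solutions $\uf$ generated by the other parameters $\nub$ form a slice $\Sm$ that is easy to compress. Their Deep Orthogonal Decomposition (DOD) is a neural network mapping $\mub$ to a basis $\dod_\mub$ for that slice. They proved \cite[Theorem 1]{dod} that, for every continuous parameter-to-solution operator and every $\eps>0$, some ReLU network satisfies
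\begin{equation}\label{eq:old}
\E_{\mub,\nub}\|\uf-\dod_\mub\dod_\mub^\top\mass\uf\|<\eps+\E_\mub[d_n(\Sm)],
\end{equation}
where $\mass$ is the Gram matrix of the discretization.

This result has two limitations. It compares an average error with a worst-case benchmark, so the width may be exceeded substantially on a large set of parameters. Moreover, its proof uses the whole operator. In practice one has finitely many random snapshots, typically no two from the same slice, and each of them costs a FOM solve.

In this work we remove both limitations. We control the amount by which the error of each solution exceeds the width of its own slice, we do so with exactly $n$ modes computed from the snapshots, and we show that no method can succeed with substantially fewer of them. The main new device is a \textit{shrinkage} step. A subspace fitted to the data is tilted slightly towards a larger space obtained by Proper Orthogonal Decomposition (POD). This costs little on average, and it creates a margin at precisely those solutions whose error is hard to predict from the data.

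Section~\ref{sec:setup} fixes the setting and reviews earlier work. Section~\ref{sec:main} presents the main theorem together with the network and its training. Section~\ref{sec:lower} gives the matching lower bounds, and Section~\ref{sec:end} discusses what remains open. The longer proofs are collected in the Appendix.

\section{Problem setup}\label{sec:setup}

Let $\mass\in\R^{N_h\times N_h}$ be symmetric positive definite, and let $\|\ub\|^2:=\ub^\top\mass\ub$. Distances, projections and POD modes all refer to this norm. Let $\Theta\subset\R^p$, $p\ge1$, and $\Theta'\subset\R^{p'}$ be compact sets carrying arbitrary probability distributions $\mathbb P$ and $\mathbb Q$. We consider a continuous operator
$$\mathcal F:\Theta\times\Theta'\ni(\mub,\nub)\mapsto\uf\in\R^{N_h}.$$
After rescaling, we assume throughout that $\Theta\subset[0,1)^p$ and $\|\uf\|\le1$. For $1\le n\le N_h$, the slices and their widths are
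$$\Sm:=\{\uf\}_{\nub\in\Theta'},\qquad d_n(\Sm):=\min_{\dim W=n}\ \max_{\ub\in\Sm}\ \dist(\ub,W).$$
We assess a map $\dod:\Theta\to\R^{N_h\times n}$ through its \textit{excess error}
\begin{equation}\label{eq:excess}
\mathcal E(\dod):=\E_{\mub,\nub}\Big(\|\uf-\dod_\mub\dod_\mub^\top\mass\uf\|-d_n(\Sm)\Big)_+,
\end{equation}
where $x_+:=\max\{x,0\}$ and $(\mub,\nub)\sim\mathbb P\otimes\mathbb Q$. The bound $\mathcal E(\dod)<\eps$ implies \eqref{eq:old}. It also implies that the error exceeds $d_n(\Sm)+\gamma$ with probability at most $\eps/\gamma$, for every $\gamma>0$.

As in \cite[Algorithm 2]{dod}, the training set consists of $N$ triples $(\mub_i,\nub_i,\ub_i)$, where the $(\mub_i,\nub_i)\sim\mathbb P\otimes\mathbb Q$ are independent and $\ub_i:=\ub_{\mub_i,\nub_i}$. We write $\E_{\rm data}$ for the corresponding expectation and set $\Lambda:=1+\log N$.

Denote by $\omega(\ell)$ the largest Hausdorff distance between two slices $\Sm$ and $\mathscr S_{\mub'}$ with $|\mub-\mub'|_\infty\le\ell$. By uniform continuity, $\omega(\ell)\to0$ as $\ell\to0$. To obtain rates we use one of the following hypotheses, where $0<\alpha\le1$:
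\begin{itemize}
\item[H1.] the slices are H\"older continuous, that is, $\omega(\ell)\le\ell^\alpha$ for all $\ell>0$;
\item[H2.] the solutions are H\"older continuous in $\mub$, that is, $\|\uf-\ub_{\mub',\nub}\|\le|\mub-\mub'|_\infty^\alpha$ for all $\mub,\mub',\nub$.
\end{itemize}
Other H\"older constants are absorbed by the rescaling. H2 implies H1, which does not depend on how the slices are parametrized. Neither hypothesis imposes any smoothness in $\nub$.

\subsection{A motivating example}

The excess error is strictly more demanding than \eqref{eq:old}. Let $n=1$ and $\mass=\mathbb I$, and suppose that every slice consists of the two coordinate vectors of $\R^2$, taken with probabilities $2/3$ and $1/3$. The width is $1/\sqrt2$, attained by the diagonal. The mean error, minimized in the proof of \eqref{eq:old}, and the mean square error, minimized during training in \cite{dod}, both select the first axis instead. This choice satisfies \eqref{eq:old}, although one third of the solutions is lost entirely. Its excess error is $(1-1/\sqrt2)/3>0.09$. Hence \eqref{eq:excess} calls for a different training principle, even when the data are unlimited.

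\subsection{Existing results in the literature}

On the DOD side, Franco \cite{franco} studied the measurability and continuity of optimal parameter-dependent bases. Kotowski and Ohlberger \cite[Proposition 2]{ko} proved a mean square version of \eqref{eq:old} for parabolic problems, and related the size of the network to the regularity of an optimal basis map. Fanaskov et al.\ \cite{fanaskov} considered neural regression when the subspaces themselves are given as labels. We assume neither regularity of an optimal basis nor access to it.

On the statistical side, consider a single distribution on the unit ball. The POD of $M$ samples is within $O(\sqrt{n/M})$ of the best mean square error \cite{bbz}. Bucarelli et al.\ \cite{bucarelli} showed that this order cannot be improved, and obtained the rate $n/\sqrt M$, up to logarithms, for unsquared distances. Faster rates are known under spectral gaps or eigenvalue decay \cite{rw,rudi}. For smooth parametric maps, greedy algorithms on random training sets reproduce algebraic approximation rates \cite{cddn}, but they are not designed to match the width at a prescribed $n$.

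The natural way to use these results here is to split $\Theta$ into cubes of side $\eps^{1/\alpha}$, as in library-based ROMs \cite{bonito}, and to learn one subspace per cube. For fixed $n$, this yields \eqref{eq:old} from about $\eps^{-p/\alpha-2}$ snapshots. It is the best bound we know that is free of $N_h$, of $p'$ and of spectral assumptions, and it serves as our baseline.

\section{Learning the Deep Orthogonal Decomposition}\label{sec:main}

The number of snapshots needed per cube turns out to be governed by
$$\Phi_1:=\min\Big\{\Big(\frac n\eps\Big)^{4/3},\ \frac n{\eps^2}\Big\},\qquad
\Phi_2:=\min\Big\{\frac{n^{3/2}}\eps,\ \frac n{\eps^2}\Big\}.$$
In both expressions, the first entry is the smaller one exactly when $n<\eps^{-2}$.

\begin{theorem}\label{thm:upper}
Let $\mathcal F$ be as in Section~\ref{sec:setup}, let $\eps\in\{1/2,1/3,\dots\}$, and let $\ell=2^{-J}$ for an integer $J\ge0$. Assume one of the following:
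\begin{itemize}
\item[(i)] $\omega(\ell)\le\eps$ and $N\ge\ell^{-p}\,\Phi_1\Lambda^2$;
\item[(ii)] H2 holds, $J$ is the least integer with $\ell^\alpha\le\eps$, and $N\ge\ell^{-p}\,\Phi_2\Lambda^3$.
\end{itemize}
Then Algorithm 1 below returns a ReLU network $\dod:\R^p\to\R^{N_h\times n}$, with two hidden layers and at most $(2p+1)\ell^{-p}$ hidden neurons, such that
$$\E_{\rm data}\,\mathcal E(\dod)\le C\eps,$$
where $C$ is an absolute constant. Furthermore, for every $q\ge1$,
\begin{equation}\label{eq:moments}
\E_{\rm data}\,\E_{\mub,\nub}\|\uf-\dod_\mub\dod_\mub^\top\mass\uf\|^q\le Cq\eps+\E_\mub[d_n(\Sm)^q].
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Case (i) applies to every continuous operator once $J$ and $N$ are large. Taking $q=1$ in \eqref{eq:moments}, we thus recover \cite[Theorem 1]{dod} under its original hypotheses. Under H1 or H2 we can take $\ell^{-p}\le2^p\eps^{-p/\alpha}$, which gives the rates in Table~\ref{tab}.

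\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline\hline
\textbf{Result}&\textbf{Guarantee}&\textbf{Snapshots}&\textbf{Accuracy}\\\hline
\cite[Theorem 1]{dod}&mean error \eqref{eq:old}&no bound&no rate\\
\cite{bucarelli} on each cube, H1 or H2&mean error \eqref{eq:old}&$\eps^{-p/\alpha-2}$&$N^{-\alpha/(p+2\alpha)}$\\
Theorem~\ref{thm:upper}, H1&excess error \eqref{eq:excess}&$\eps^{-p/\alpha-4/3}$&$N^{-3\alpha/(3p+4\alpha)}$\\
Theorem~\ref{thm:upper}, H2&excess error \eqref{eq:excess}&$\eps^{-p/\alpha-1}$&$N^{-\alpha/(p+\alpha)}$\\
\hline\hline
\end{tabular}
\caption{Rates for fixed $n$, up to logarithms. The last two rows are optimal by Theorem~\ref{thm:lower}.}
\label{tab}
\end{table}

\subsection{Architecture design}

We partition $[0,1)^p$ into the $\ell^{-p}$ dyadic cubes $Q=\prod_j[a_j,a_j+\ell)$. For $\mub\in Q$ let ${\rm gap}(\mub):=\min_j(a_j+\ell-\mu_j)$, and set $\delta_0:=\min_{i\le N}{\rm gap}(\mub_i)>0$. Given one $\mass$-orthonormal matrix $\mathbb V_Q\in\R^{N_h\times n}$ per cube, the network is
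\begin{equation}\label{eq:net}
\dod_\mub:=\sum_Q\chi_Q(\mub)\mathbb V_Q,\qquad
\chi_Q(\mub):=\Big(1-\frac2{\delta_0}\sum_{j=1}^p\big[(a_j-\mu_j)_++(\mu_j-a_j-\ell+\delta_0)_+\big]\Big)_+.
\end{equation}
It has the size stated in Theorem~\ref{thm:upper}. In the terminology of \cite{dod}, the functions $\chi_Q$ form the seed module and the root modules are linear.

\begin{lemma}\label{lem:net}
The network \eqref{eq:net} always satisfies $\|\uf-\dod_\mub\dod_\mub^\top\mass\uf\|\le1$. If $\mub\sim\mathbb P$ is independent of the data and $Q$ is its cube, then $\dod_\mub=\mathbb V_Q$ with probability at least $1-1/(N+1)$.
\end{lemma}
\begin{proof}
Each $\chi_Q$ takes values in $[0,1]$ and vanishes outside $\prod_j(a_j-\delta_0/2,\,a_j+\ell-\delta_0/2)$. These sets are disjoint, so $\dod_\mub\dod_\mub^\top\mass$ is an orthogonal projector times a number in $[0,1]$. This gives the first claim. Next, $\chi_Q(\mub)=1$ if $\mub\in Q$ and ${\rm gap}(\mub)\ge\delta_0$. By exchangeability, $\mub$ has a strictly smaller gap than all of $\mub_1,\dots,\mub_N$ with probability at most $1/(N+1)$.
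\end{proof}

Both claims, and hence Theorem~\ref{thm:upper}, remain valid up to a change of basis if the orthonormalization unit of \cite{dod} is appended to the network.

\subsection{Model training}

We now describe how the matrices $\mathbb V_Q$ are computed. If $n\ge\eps^{-2}$, we set $k:=0$. Otherwise we set
$$k:=\lceil(n/\eps)^{2/3}\rceil\ \text{ in case (i)},\qquad k:=\lceil\sqrt n/\eps\rceil\ \text{ in case (ii)},$$
so that $k\ge n$. In all cases we let $\eta:=k\eps/(4n)\in[0,1/2]$.

\medskip\noindent\textbf{Algorithm 1.} Split the data into two batches of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. For each cube $Q$, perform the steps below, and then return \eqref{eq:net}.
\begin{enumerate}
\item \textit{Ambient space.} Let $\amb_Q$ be the span of the $k$ leading POD modes of the first-batch snapshots with $\mub_i\in Q$, or of all their modes if there are fewer. Let $\Pi_Q$ be the orthogonal projector onto $\amb_Q^\perp$.
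\item \textit{Tolerances.} In case (i), let $r_i:=0$ if $\mub_i\in Q$ and $r_i:=1$ otherwise. In case (ii), let $r_i:=2^{-\alpha j}$, where $2^{-j}$ is the side of the smallest dyadic cube containing both $Q$ and $\mub_i$.
\item \textit{Worst-case fit.} Let $W_Q$ minimize $\max_i(\dist(\ub_i,W)-r_i)_+$ among the subspaces $W$ of dimension $n$, the maximum running over the second batch. Let $t_Q$ be the least element of $\{\eps,2\eps,\dots,1\}$ that is not smaller than the minimum.
\item \textit{Shrinkage.} Let $\mathbb V_Q$ be a $\mass$-orthonormal basis of $(\mathbb I-\eta t_Q\Pi_Q)W_Q$.
\end{enumerate}

Restricting the search to a POD space is a standard preliminary reduction \cite{dod,fss}. Step 4 moves only part of the way towards that space. To describe its effect, fix an ambient space $\amb$, let $\Pi$ be the projector onto $\amb^\perp$, and write $P_W$ for the projector onto a subspace $W$. We define the \textit{cost} and the \textit{gain} of $W$ at $\ub$ as
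$$c_W(\ub):=\|P_{\Pi W}\ub\|^2,\qquad g_W(\ub):=\|\Pi P_W\ub\|^2+c_W(\ub).$$

\begin{lemma}\label{lem:shrink}
Let $\dim W=n$ and $0\le\theta\le1/2$. Then $V:=(\mathbb I-\theta\Pi)W$ has dimension $n$ and, for all $\ub$,
$$\dist^2(\ub,V)\le\dist^2(\ub,W)-\theta g_W(\ub)+9\theta c_W(\ub).$$
\end{lemma}
\begin{proof}
Choose an orthonormal basis $\mathbf v_1,\dots,\mathbf v_n$ of $W$ that diagonalizes $P_W\Pi P_W$. The vectors $\Pi\mathbf v_j$ are then orthogonal. Write $\Pi\mathbf v_j=s_j\mathbf z_j$, where $s_j:=\|\Pi\mathbf v_j\|\in[0,1]$ and $\mathbf z_j:=0$ if $s_j=0$. With $y_j:=\langle\ub,\mathbf v_j\rangle$ and $\zeta_j:=\langle\ub,\mathbf z_j\rangle$, we have
\begin{equation}\label{eq:coords}
\|P_W\ub\|^2=\sum_jy_j^2,\qquad c_W(\ub)=\sum_j\zeta_j^2,\qquad g_W(\ub)=\sum_j(s_j^2y_j^2+\zeta_j^2).
\end{equation}
The vectors $\mathbf v_j-\theta s_j\mathbf z_j$ form an orthogonal basis of $V$, with squared norms $1-(2\theta-\theta^2)s_j^2\le1-\frac32\theta s_j^2$. Using $2s_j|y_j\zeta_j|\le\frac12s_j^2y_j^2+2\zeta_j^2$ and $1-\frac32\theta s_j^2\ge\frac14$, we obtain
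$$\|P_V\ub\|^2\ge\sum_j\frac{(y_j-\theta s_j\zeta_j)^2}{1-\frac32\theta s_j^2}
\ge\sum_j\frac{(1-\frac12\theta s_j^2)y_j^2-2\theta\zeta_j^2}{1-\frac32\theta s_j^2}
\ge\sum_j\big[(1+\theta s_j^2)y_j^2-8\theta\zeta_j^2\big].$$
Subtracting from $\|\ub\|^2$ and using \eqref{eq:coords} gives the claim.
\end{proof}

The cost has mean of order $n/k$, because $\Pi W$ is orthogonal to the leading POD modes. The gain is large wherever $\dist(\ub,W)$ is sensitive to the components of $W$ outside $\amb$. These components, which range over a space of uncontrolled dimension, therefore only need to be resolved coarsely. Proposition~\ref{prop} in the Appendix makes this precise.

\begin{remark}
Step 3 is a nonconvex problem, and we make no claim about its computational cost. However, the optimality of $W_Q$ is used only to compare $t_Q$ with the widths. If $W_Q$ comes from any other solver and $t_Q$ is computed from the value it attains, the bound on the excess error holds with $t_Q$ in place of $d_n(\Sm)$.
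\end{remark}

\section{Optimality of the number of snapshots}\label{sec:lower}

The exponents in $\Phi_1$ and $\Phi_2$ are intrinsic to the problem. The next result applies to all methods, whether or not they use neural networks, and even if they know $\mathbb P$ and $\mathbb Q$.

\begin{theorem}\label{thm:lower}
There are an absolute constant $\eps_0>0$ and a constant $c=c(p/\alpha)>0$ with the following property. Let $\kappa\in\{1,2\}$, $n\ge1$ and $0<\eps\le\eps_0$. There exist $N_h,\Theta,\Theta',\mathbb P,\mathbb Q$ and a finite family of operators satisfying H$\kappa$, with $\mass=\mathbb I$, such that every possibly randomized algorithm that computes a map $\dod:\Theta\to\R^{N_h\times n}$ from
$$N\le c\,\eps^{-p/\alpha}\,\Phi_\kappa$$
training triples has $\E_{\rm data}\,\mathcal E(\dod)>\eps$ for some operator in the family. If $\kappa=1$, one even has
$$\E_{\rm data}\,\E_{\mub,\nub}\|\uf-\dod_\mub\dod_\mub^\top\uf\|^2>\eps+\E_\mub[d_n(\Sm)^2]$$
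for some operator in the family.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, under H$\kappa$, reaching an excess error $\eps$ takes $\eps^{-p/\alpha}\Phi_\kappa$ snapshots in the worst case. This holds for all $n$, up to constants depending on $p$ and $\alpha$ and a factor $\log^{\kappa+1}(n/\eps)$. Under H1, the same count is optimal for the mean square inequality considered in \cite{ko}.

\section{Conclusions}\label{sec:end}

We strengthened the existence theorem behind the DOD to a one-sided bound, attained by a network that is computed from random snapshots, and we determined the number of snapshots required under two natural H\"older hypotheses. The count does not depend on the FOM dimension or on the number of physical parameters.

Some questions remain open. The upper and lower bounds differ by logarithmic factors. Our lower bounds do not cover the weaker inequality \eqref{eq:old}, nor its mean square version under H2: for these, Theorem~\ref{thm:upper} improves the known rates, but we do not claim that it is optimal. Finally, the operators in Theorem~\ref{thm:lower} are synthetic and have finite parameter sets, so specific PDEs may well be learned faster.

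\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Throughout the Appendix we take $\mass=\mathbb I$, which amounts to the change of variables $\ub\mapsto\mass^{1/2}\ub$. The letter $C$ denotes absolute constants. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The choices in Algorithm 1 minimize continuous functions over compact sets, so they can be made measurably \cite[Lemma B1]{dod}. The hypotheses of the theorem give $N\ge n/\eps\ge2$ and $k\le2n/\eps\le2\min\{\Phi_1,\Phi_2\}$.

Given an ambient space $\amb$, a subspace $W$ of dimension $n$ and $t\in\{\eps,2\eps,\dots,1\}$, let
$$X_{W,t}(\ub):=\big(\dist^2(\ub,W)-\eta t\,g_W(\ub)\big)_+^{1/2}.$$
The core of the argument is the following estimate, proved in Appendix~\ref{app:margin}.

\begin{proposition}\label{prop}
Let $\ub_1,\dots,\ub_M$, $0\le M\le N$, be independent samples from a distribution $\pi$ on the unit ball. Fix $\amb$ with $\dim\amb\le k$, as well as $\delta\ge0$ and $\gamma\in[\eps/2,1]$. Call $(W,t)$ \emph{consistent} if $\dist(\ub_i,W)\le t+\delta$ for all $i$. Then, with $1/0:=\infty$,
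$$\E\sup_{(W,t)\ {\rm consistent}}\pi\big(X_{W,t}>t+\delta+\gamma\big)\le\frac{Cn\Lambda}{M+1}\min\Big\{\frac1{\gamma^2},\ k+n\Lambda+\frac{1+\delta/\eps}{\eta\gamma}\Big\}.$$
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textit{Step 1: error splitting.} Draw $(\mub,\nub)$ independently of the data, and let $\E$ average over both. Let $Q$ be the cube of $\mub$, and abbreviate $\ub=\uf$, $W=W_Q$, $t=t_Q$ and $X=X_{W,t}(\ub)$, the ambient space being $\amb_Q$.

In case (i), a snapshot with $r_i=0$ lies within $\omega(\ell)\le\eps$ of $\Sm$, and those with $r_i=1$ do not affect the fit. In case (ii), each $\ub_i$ lies within $r_i$ of $\ub_{\mub,\nub_i}\in\Sm$. Testing the worst-case fit with an optimal subspace for $\Sm$ thus gives $t\le d_n(\Sm)+2\eps$ in both cases. By Lemma~\ref{lem:shrink} with $\theta=\eta t$,
$$\dist(\ub,{\rm span}\,\mathbb V_Q)\le\big(\max\{X,t\}^2+9\eta t\,c_W(\ub)\big)^{1/2}\le\max\{X,t\}+5\eta\,c_W(\ub).$$
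Together with Lemma~\ref{lem:net} and $1/(N+1)\le\eps$, this yields
\begin{equation}\label{eq:split}
\E_{\rm data}\,\mathcal E(\dod)\le3\eps+5\eta\,\E c_W(\ub)+\E(X-t)_+.
\end{equation}
Let $M_j'$ and $M_j$ count the points $\mub_i$ of the first and second batch, respectively, in the dyadic cube of side $2^{-j}$ that contains $\mub$. A binomial variable $B$ with parameters $(m,x)$, $x>0$, satisfies $\E[1/(B+1)]\le1/((m+1)x)$. Summing over the cubes of positive probability, we get
\begin{equation}\label{eq:count}
\E\frac1{M_j'+1}\le\frac{2\cdot2^{jp}}N,\qquad\E\frac1{M_j+1}\le\frac{2\cdot2^{jp}}N.
\end{equation}

\textit{Step 2: the cost.} If $k=0$, then $\eta=0$ and there is nothing to bound. Otherwise, let $\pi_Q$ be the law of $\uf$ given $\mub\in Q$, and let $\Sigma_Q$ be its second moment matrix. Given which $\mub_i$ fall in $Q$, the corresponding snapshots are independent samples from $\pi_Q$. Since $\Pi_QW\subseteq\amb_Q^\perp$ has dimension at most $n$, we have $\int c_W\,d\pi_Q\le n\|\Pi_Q\Sigma_Q\Pi_Q\|$. By Lemma~\ref{lem:pod} below and \eqref{eq:count},
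$$\eta\,\E c_W(\ub)\le\frac{k\eps}4\Big(\frac3k+\frac{C\Lambda\ell^{-p}}N\Big)\le C\eps.$$

\textit{Step 3: case (i).} Condition on $Q$, on the first batch, and on which second-batch points fall in $Q$. The pair $(W,t)$ is consistent, with $\delta=0$, with $M_J$ independent samples from $\pi_Q$. We have
$$(X-t)_+\le\eps+\int_\eps^1\mathbf 1\{X>t+\gamma\}\,d\gamma,$$
so Proposition~\ref{prop} and \eqref{eq:count} give
$$\E(X-t)_+\le\eps+\frac{C\Lambda\ell^{-p}}N\,nI,\qquad I:=\int_\eps^1\min\Big\{\frac1{\gamma^2},\ k+n\Lambda+\frac1{\eta\gamma}\Big\}d\gamma.$$
If $n\ge\eps^{-2}$, then $nI\le n/\eps=\eps\Phi_1$. Otherwise $n\le k\le2(n/\eps)^{2/3}$ and $1/\eta\le4(n/\eps)^{1/3}$. Since $\int_0^\infty\min\{\gamma^{-2},b\}\,d\gamma=2\sqrt b$, it follows that
$$nI\le2n\sqrt{2k\Lambda}+\frac n\eta\log\frac1\eps\le C\Lambda n(n/\eps)^{1/3}=C\Lambda\eps\Phi_1.$$
In either case, the assumption on $N$ gives $\E(X-t)_+\le C\eps$.

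\textit{Step 4: case (ii).} Condition on $\mub$, on the first batch, and on all the $\mub_i$. For $i$ in the second batch, the vectors $\tilde\ub_i:=\ub_{\mub,\nub_i}$ are independent and have the same law as $\ub$. They are not observed, but H2 gives $\dist(\tilde\ub_i,W)\le t+2r_i$.

Let $\gamma_j:=2^{-\alpha j}$ for $0\le j\le J$, so that $\eps/2\le\gamma_J\le\eps$. There are $M_j$ second-batch indices with $r_i\le\gamma_j$. We apply Proposition~\ref{prop} to the corresponding $\tilde\ub_i$, with $\gamma=\gamma_j$ and $\delta=2\gamma_j$. The conditional probability that $X>t+3\gamma_j$ is then at most
$$\frac{Cn\Lambda}{M_j+1}\min\Big\{\frac4{\eps^2},\ k+n\Lambda+\frac4{\eta\eps}\Big\}\le\frac{C\Lambda^2\Phi_2}{M_j+1}.$$
Here we used that $n\le k\le2\sqrt n/\eps$ and $1/\eta\le4\sqrt n$ when $n<\eps^{-2}$. Since $X\le1$ and $\gamma_{j-1}-\gamma_j\le\gamma_j$,
$$(X-t)_+\le3\gamma_J+3\sum_{j=1}^J\gamma_j\mathbf 1\{X>t+3\gamma_j\}.$$
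Using \eqref{eq:count}, $p\ge\alpha$ and $J\le\log_2N$, we conclude that
$$\E(X-t)_+\le3\eps+\frac{C\Lambda^2\Phi_2}N\sum_{j=1}^J2^{j(p-\alpha)}\le3\eps+\frac{C\Lambda^3\Phi_2\ell^{-p}}N\,\eps\le C\eps.$$

In both cases, \eqref{eq:split} now gives $\E_{\rm data}\,\mathcal E(\dod)\le C\eps$. Finally, \eqref{eq:moments} follows from Lemma~\ref{lem:net} and the inequality $x^q-y^q\le q(x-y)_+$, valid for $x,y\in[0,1]$.
\end{proof}

\begin{lemma}\label{lem:pod}
Let $\ub_1,\dots,\ub_M$ be i.i.d.\ in the unit ball, with $\Sigma:=\E[\ub_1\ub_1^\top]$. Let $\Pi$ project onto the orthogonal complement of their $k\ge1$ leading POD modes. Then
$$\E\|\Pi\Sigma\Pi\|\le\frac3k+\frac{8\log(2M+2)}{M+1}.$$
\end{lemma}
\begin{proof}
The case $M=0$ is trivial. We use the following consequence of \cite[Corollary 3.3 and Lemma 4.3]{tropp}: for fixed symmetric matrices $H,A_i$ and independent uniform signs $\epsilon_i$,
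$$\E\tr\exp\Big(H+\sum_i\epsilon_iA_i\Big)\le\tr\exp\Big(H+\frac12\sum_iA_i^2\Big).$$
Let $\ub_1',\dots,\ub_M'$ be an independent copy of the sample, and let $\hat\Sigma,\hat\Sigma'$ be the two empirical second moment matrices. Take
$$A_i:=\tfrac12(\ub_i'\ub_i'^\top-\ub_i\ub_i^\top),\qquad H:=-\tfrac14\sum_i(\ub_i'\ub_i'^\top+\ub_i\ub_i^\top),$$
acting on the span of the $2M$ vectors. Since $(A-B)^2\preceq2A^2+2B^2$ for symmetric matrices, $H+\frac12\sum_iA_i^2\preceq0$. Exchanging $\ub_i$ and $\ub_i'$ changes the sign of $A_i$ and preserves both $H$ and the joint law. Hence $\E\tr\exp(H+\sum_iA_i)\le2M$.

Now $H+\sum_iA_i=\frac M4(\hat\Sigma'-3\hat\Sigma)$, so two applications of Jensen's inequality give
$$\E\big(\lambda_{\max}(\Sigma-3\hat\Sigma)\big)_+\le\E\big(\lambda_{\max}(\hat\Sigma'-3\hat\Sigma)\big)_+\le\frac{4\log(2M+1)}M.$$
It remains to note that $\|\Pi\hat\Sigma\Pi\|\le1/k$, because $\tr\hat\Sigma\le1$.
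\end{proof}

\section{Generalization with a margin}\label{app:margin}

The proof of Proposition~\ref{prop} rests on two lemmas. The first is a form of the determinant argument of DeVore, Petrova and Wojtaszczyk \cite{dpw}.

\begin{lemma}\label{lem:greedy}
Suppose that finitely many points of the unit ball lie within distance $r\ge1/N$ of a subspace of dimension $n$. Then they all lie within distance $4r$ of the span of at most $m:=\lceil n\Lambda\rceil$ of them.
\end{lemma}
\begin{proof}
Otherwise we can pick $m$ of the points, each farther than $4r$ from the span of the previous ones. Their Gram determinant exceeds $(16r^2)^m$. On the other hand, the $n$ largest eigenvalues of the Gram matrix sum to at most $m$, and the other $m-n$ sum to at most $mr^2$. By the AM--GM inequality, the determinant is at most
$$\Big(\frac mn\Big)^n\Big(\frac{mr^2}{m-n}\Big)^{m-n}\le2^mr^{2m}N^{2n}\le(2e^2r^2)^m.$$
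This is a contradiction, as $2e^2<16$.
\end{proof}

The second is a dimension-free entropy bound with relative precision. It is in the spirit of the dual Sudakov inequality, and we derive it from Fano's inequality.

\begin{lemma}\label{lem:entropy}
Let $\mathbf w_1,\dots,\mathbf w_m\in\R^d$ have norm at most $R>0$, let $\mathbf c_1,\dots,\mathbf c_m\in\R^{d'}$, and let $\tau>0$ and $0<\theta\le1$. The set $\{T\in\R^{d'\times d}:\|T\|_F^2\le K\}$ can be partitioned into at most
$$4\exp\big(CKR^2\log(4m)/(\theta^2\tau)\big)$$
classes such that, for all $T,T'$ in the same class and all $i$,
$$\big|\,\|\mathbf c_i+T\mathbf w_i\|^2-\|\mathbf c_i+T'\mathbf w_i\|^2\big|\le\theta\big(\|\mathbf c_i+T\mathbf w_i\|^2+\tau\big).$$
\end{lemma}
\begin{proof}
Let $f_i(T):=\log(\|\mathbf c_i+T\mathbf w_i\|^2+\tau)$. Take a maximal $\theta/4$-separated set $\mathcal T$ for the pseudometric $\max_i|f_i(T)-f_i(T')|$. It is finite, since the $f_i$ are bounded. Assigning each matrix to a nearest element of $\mathcal T$ produces classes of diameter at most $\theta/2$. As $e^{\theta/2}-1\le\theta$, these have the required property.

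To bound $|\mathcal T|$, draw $T$ uniformly from $\mathcal T$. Given $T$, observe $s:=\lceil800\,\theta^{-2}\log(4m)\rceil$ independent copies of
$$(\mathbf g,\mathbf h),\qquad\mathbf h:=T^\top\mathbf g+\frac{\sqrt\tau}R\,\mathbf g',$$
where $\mathbf g$ and $\mathbf g'$ are independent standard Gaussian vectors. The variable $\langle\mathbf g,\mathbf c_i\rangle+\langle\mathbf h,\mathbf w_i\rangle$ is a centered Gaussian with variance $\|\mathbf c_i+T\mathbf w_i\|^2+\tau\|\mathbf w_i\|^2/R^2$. We estimate $e^{f_i(T)}$ by its empirical second moment plus the known number $\tau(1-\|\mathbf w_i\|^2/R^2)\ge0$.

Recall that ${\rm Prob}(|\chi_s^2/s-1|\ge x)\le2e^{-sx^2/8}$ for $0<x<1$ \cite[Example 2.11]{wainwright}. With probability at least $1/2$, all $m$ estimates therefore have relative error at most $\theta/10$. They then determine every $f_i(T)$ within $\theta/9<\theta/8$, and thus identify $T$.

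The law of one copy has Kullback--Leibler divergence $R^2\|T\|_F^2/(2\tau)$ from the law obtained with $T=0$. Hence the mutual information $\mathsf I$ between $T$ and the observations is at most $sKR^2/(2\tau)$. Fano's inequality \cite[Section 15.3]{wainwright} bounds the probability of misidentification from below by $1-(\mathsf I+\log2)/\log|\mathcal T|$. It follows that $\log|\mathcal T|\le sKR^2/\tau+\log4$.
\end{proof}

We now combine these lemmas with the double sample method of Vapnik and Chervonenkis \cite{vc}. The union bound over subspaces spanned by a few sample points, used in Step 3, also appears in \cite{bucarelli}.

\begin{proof}[Proof of Proposition~\ref{prop}]
\textit{Step 1: symmetrization.} We may assume $M\ge1$. Write $r:=t+\delta$, and call a point \textit{bad} for $(W,t)$ if $X_{W,t}>r+\gamma$ there. Draw $M$ pairs of independent samples from $\pi$. In each pair, let a fair coin designate a training point, the other being a test point. By Jensen's inequality, the left-hand side in the proposition is at most $\E[Z]/M$, where $Z$ is the largest number of test points that are bad for a pair $(W,t)$ consistent with the training points.

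Fix the $2M$ points. Suppose that we have a family $\mathscr I$ of subsets of them, chosen independently of the coins, with the following property:
\begin{itemize}
\item[$(*)$] for all outcomes of the coins and every consistent $(W,t)$, some $I\in\mathscr I$ contains all the bad points and no training point.
\end{itemize}
A fixed set $I$ avoids the training points with probability at most $2^{-|I|}$. Averaging over the coins, we get $\E[2^Z]\le1+|\mathscr I|$, and so $\E[Z]\le\log_2(1+|\mathscr I|)$.

It thus suffices to construct one such family for each entry of the minimum. We do so for fixed $t$, since the union over $t$ multiplies $|\mathscr I|$ by at most $1/\eps\le N$.

\textit{Step 2: the first entry.} Apply Lemma~\ref{lem:entropy} with $\mathbf c_i=\mathbf w_i$ running over the $2M$ points, and with
$$T=-P_W,\qquad K=n,\qquad R=1,\qquad\tau=(r+\gamma)^2,\qquad\theta=\frac\gamma{2(r+\gamma)}.$$
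This splits the subspaces of dimension $n$ into at most $\exp(Cn\Lambda/\gamma^2)$ classes. If $W,W'$ share a class and one of the points $\ub$ has $\dist(\ub,W')\le r$, then
$$X_{W,t}^2(\ub)\le\dist^2(\ub,W)\le r^2+\theta(r^2+\tau)\le(r+\gamma)^2.$$
To each class we attach the set of points that are bad for some member of the class. If the class has a consistent member, this set contains no training point. Hence $(*)$ holds.

\textit{Step 3: the second entry.} Let $\eta>0$. With the notation of \eqref{eq:coords}, set $x_j:=\langle\ub,(\mathbb I-\Pi)\mathbf v_j\rangle=y_j-s_j\zeta_j$. Expanding the squares shows that
$$y_j^2=(1-s_j^2)x_j^2+(s_jx_j+\zeta_j)^2-(1-s_j^2)\zeta_j^2.$$
Accordingly, we attach to each $W$ three linear maps $T_0,T_1,T_2:\R^{N_h}\to\R^n$, with components
$$(T_0\ub)_j=(1-s_j^2)^{1/2}x_j,\qquad(T_1\ub)_j=s_jx_j+\zeta_j,\qquad(T_2\ub)_j=(1-s_j^2)^{1/2}\zeta_j.$$
Each has orthogonal rows of squared norm at most $2$, so $\|T_l\|\le2$ and $\|T_l\|_F^2\le2n$. Moreover, $T_0$ vanishes on $\amb^\perp$. Since $s_jx_j+\zeta_j=s_jy_j+(1-s_j^2)\zeta_j$, we have
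\begin{equation}\label{eq:three}
\|P_W\ub\|^2=\|T_0\ub\|^2+\|T_1\ub\|^2-\|T_2\ub\|^2,\qquad\|T_1\ub\|^2+\|T_2\ub\|^2\le3g_W(\ub).
\end{equation}

Choose at most $\lceil n\Lambda\rceil$ of the $2M$ points, and let $L$ be the sum of their span and $\amb$. There are at most $\exp(Cn\Lambda^2)$ choices. Call a point \textit{near} if it lies within $4r$ of $L$, and \textit{far} otherwise. For each $L$, we partition the subspaces $W$ in two stages.

First, let $\xi:=\eps^2/64$. The linear maps $L\to\R^n$ of norm at most $2$ admit a $\xi$-net, in operator norm, with at most $(1+4/\xi)^{n\dim L}$ elements. We group the subspaces according to the net elements $\bar T_0,\bar T_1,\bar T_2$ nearest to the restrictions $T_l|_L$. This gives at most $\exp(Cn\Lambda(k+n\Lambda))$ groups. For $\|\ub\|\le1$, the vectors
$$\tilde T_l\ub:=\bar T_lP_L\ub+T_l(\ub-P_L\ub)$$
satisfy $\big|\|\tilde T_l\ub\|^2-\|T_l\ub\|^2\big|\le5\xi$. Also, $\tilde T_0\ub$ is constant on each group, because $L^\perp\subseteq\amb^\perp$.

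Second, within each group and for $l=1,2$, we apply Lemma~\ref{lem:entropy} to the maps $T_l$. The vectors are $\mathbf c=\bar T_lP_L\ub$ and $\mathbf w=\ub-P_L\ub$, with $\ub$ running over the near points, and the parameters are
$$K=2n,\qquad R=4r,\qquad\theta=\frac{\eta t}3,\qquad\tau=\frac{\gamma r}{\eta t}.$$
Since $r/t\le1+\delta/\eps$, the common refinement of the two partitions splits each group into at most $\exp\big(Cn\Lambda(1+\delta/\eps)/(\eta\gamma)\big)$ classes.

Let $W,W'$ share a class and let $\ub$ be near. By \eqref{eq:three}, and since $32\xi=\eps^2/2\le\gamma r$,
$$\big|\dist^2(\ub,W)-\dist^2(\ub,W')\big|\le30\xi+\frac{\eta t}3\big(3g_W(\ub)+10\xi+2\tau\big)\le\eta t\,g_W(\ub)+2\gamma r.$$
In particular, $\dist(\ub,W')\le r$ implies $X_{W,t}^2(\ub)\le r^2+2\gamma r$, so that $\ub$ is not bad for $(W,t)$.

To each $L$ and each class we attach the set consisting of all far points and all points that are bad for some member of the class. Let $(W',t)$ be consistent. By Lemma~\ref{lem:greedy}, there is an $L$ for which every training point is near. The set attached to this $L$ and to the class of $W'$ then contains no training point. Hence $(*)$ holds, and
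\[\log|\mathscr I|\le Cn\Lambda\Big(k+n\Lambda+\frac{1+\delta/\eps}{\eta\gamma}\Big).\qedhere\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We hide $nk$ signs in a good subspace for each slice, in such a way that a snapshot reveals at most one of them. The notation is local to this section. In particular, $k\ge16$ is an integer that will be chosen in the last step.

\begin{proof}
\textit{Step 1: parameters.} Set
$$D:=\max\{n,k\},\quad\lambda:=\frac nD,\quad\theta:=\frac2{\sqrt k},\quad
q:=\begin{cases}\lambda&\text{if }\kappa=1,\\1&\text{if }\kappa=2,\end{cases}\quad
\beta:=\sqrt{\lambda/q},\quad\Delta:=q\beta\theta.$$
Let $\Theta:=\Delta^{1/\alpha}\mathbb Z^p\cap[0,1)^p$, with the uniform distribution $\mathbb P$. It has $G\ge\Delta^{-p/\alpha}$ points, and any two distinct ones satisfy $|\mub-\mub'|_\infty^\alpha\ge\Delta$.

Let $\mathcal P$ be the set of pairs $(i,j)\in\{1,\dots,n\}\times\{1,\dots,D\}$ such that $j-i$ is congruent modulo $D$ to one of $0,\dots,k-1$. It has $k$ elements in each row and $\lambda k$ in each column. A \textit{sign matrix} is an $n\times D$ matrix $\sigma$ with entries $\pm1$ on $\mathcal P$ and $0$ elsewhere.

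We claim that a uniformly random sign matrix satisfies $\|\sigma\|\le K\sqrt k$ with probability at least $2^{-n}$, where $K$ is an absolute constant. Split the rows into consecutive blocks of $k$, the last possibly shorter. Each block meets at most $2k$ columns, and each column meets at most three blocks. An $m\times m'$ matrix with independent centered entries bounded by $1$ has expected norm at most $C(\sqrt m+\sqrt{m'})$ \cite[Theorem 4.4.5]{vershynin}. Thus each block has norm at most $C\sqrt k$ with probability at least $1/2$, independently of the others. The claim follows, since there are at most $n$ blocks and $\|\sigma\|$ is at most $\sqrt3$ times the largest of their norms.

The operators will be indexed by the tuples $\boldsymbol\sigma=(\sigma^\mub)_{\mub\in\Theta}$ of sign matrices of norm at most $K\sqrt k$. We draw $\boldsymbol\sigma$ uniformly among them. Its density with respect to independent uniform signs is at most $2^{nG}$.

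\textit{Step 2: hidden subspaces.} Take an orthonormal system consisting of vectors $\mathbf b_i,\mathbf f_i,\mathbf m_i^\mub$ for $i\le n$, vectors $\mathbf e_j$ for $j\le D$, and vectors $\mathbf g_1,\dots,\mathbf g_{8D}$. If $\kappa=1$, each $\mub$ has its own vectors $\mathbf m_i^\mub$. If $\kappa=2$, the same $n$ vectors serve for all $\mub$. Let $a:=(2+K^2)^{-1/2}$ and, writing $\sigma=\sigma^\mub$,
$$\mathbf v_i^\mub:=a\Big(\mathbf b_i+\theta\mathbf m_i^\mub+\frac1{\sqrt k}\sum_j\sigma_{ij}\mathbf e_j\Big)+\sum_{i'}R_{ii'}\mathbf f_{i'},\qquad
R:=\Big(\mathbb I-a^2(1+\theta^2)\mathbb I-\frac{a^2}k\sigma\sigma^\top\Big)^{1/2}.$$
The symmetric square root exists by the choice of $a$, and it makes $\mathbf v_1^\mub,\dots,\mathbf v_n^\mub$ orthonormal. Let $W_\mub$ be their span, and let $y_\mub(\mathbf x):=\|P_{W_\mub}\mathbf x\|^2$.

Consider a random label $z=(\text{type},(i,j),s,\mathbf g)$ with four independent components. The pair $(i,j)$ is uniform in $\mathcal P$, the sign $s$ is uniform in $\{\pm1\}$, and $\mathbf g$ is uniform in $\{\pm\mathbf g_1,\dots,\pm\mathbf g_{8D}\}$. The table gives the law of the type, a vector $\mathbf x_{\mub,z}$, and the resulting value of $y_\mub$.
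\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline\hline
Type&Probability&$\mathbf x_{\mub,z}$&$y_\mub(\mathbf x_{\mub,z})$\\\hline
1&$q/4$&$\beta(\mathbf b_i-\mathbf m_i^\mub)+s\mathbf e_j$&$a^2\big[\beta^2(1-\theta)^2+\lambda+\beta\theta(1-\theta)s\sigma_{ij}^\mub\big]$\\
2&$1/4$&$\sqrt\lambda\,(\mathbf b_i+\mathbf m_i^\mub)$&$a^2\lambda(1+\theta)^2$\\
3&$1/4$&$\sqrt{2-q}\,\mathbf e_j$&$a^2\lambda(2-q)$\\
4&$1/4$&$\sqrt{2\lambda}\,\mathbf f_i$&$2\lambda\big(1-a^2(2+\theta^2)\big)$\\
5&$(1-q)/4$&$0$&$0$\\
\hline\hline
\end{tabular}
\end{center}
All these vectors have squared norm at most $3$. The indices $i$ and $j$ are each uniformly distributed, and $q\beta^2=\lambda=n/D$. Summing over the types, we find that the second moment matrix of $\mathbf x_{\mub,z}$ is $\frac1{2D}$ times the projector onto the span of all the $\mathbf b_i,\mathbf m_i^\mub,\mathbf e_j,\mathbf f_i$. This span contains $W_\mub$, so $\E_z\,y_\mub(\mathbf x_{\mub,z})=\lambda/2$.

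Let $\mathbf x^*_{\mub,z}$ be obtained from $\mathbf x_{\mub,z}$ by replacing $s$ with $\sigma_{ij}^\mub$. Since $\theta\le1/2$,
\begin{equation}\label{eq:aligned}
\E_z\,y_\mub(\mathbf x^*_{\mub,z})=\frac\lambda2+\frac q4a^2\beta\theta(1-\theta)\ge\frac\lambda2+\frac{a^2\Delta}8.
\end{equation}

\textit{Step 3: the operators.} For a vector $\mathbf x$ as above and $0\le y\le\|\mathbf x\|^2$, define
$$U(\mathbf x,y,\mathbf g):=\tfrac13\Big(\mathbf x+\sqrt{4-\|\mathbf x\|^2+y}\ \mathbf g\Big).$$
The radicand lies in $[1,4]$, so $U$ is $\frac16$-Lipschitz in $y$. Furthermore,
\begin{equation}\label{eq:lift}
9\|U\|^2=4+y\le7,\qquad9\dist^2(U,W_\mub)=4+y-y_\mub(\mathbf x).
\end{equation}
Below, $\Theta'$ is a finite set, which we regard as a subset of $\R$. Continuity is then automatic.

If $\kappa=2$, let $\nub=z$, with the law described above, and set
$$\uf:=U\big(\mathbf x_{\mub,z},\,y_\mub(\mathbf x_{\mub,z}),\,\mathbf g\big).$$
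Only the second argument depends on $\mub$, and it varies by at most $2\beta\theta=2\Delta$. Hence H2 holds.

If $\kappa=1$, identify $\Theta$ with the cyclic group of order $G$, whose operation we denote by $\oplus$. For $\nub=(h,z)$ with $h\in\Theta$, set $\mub':=\mub\oplus h$ and
$$\uf:=U\big(\mathbf x,\,\min\{y_\mub(\mathbf x),y_{\mub'}(\mathbf x)\},\,\mathbf g\big),\qquad\mathbf x:=\mathbf x^*_{\mub',z}.$$
Under $\mathbb Q$, the component $h$ is the neutral element and $z$ has the law described above. To verify H1, let $\mub\ne\mub'$ and $\mathbf x=\mathbf x^*_{\mub',z}$, and recall that now $\beta=1$ and $\Delta=\lambda\theta$.
\begin{itemize}
\item For type 1, we have $y_\mub(\mathbf x)=a^2(1+\lambda\pm\theta)\ge a^2(1+\lambda-\theta)=y_{\mub'}(\mathbf x)$.
\item For type 2, we have $y_\mub(\mathbf x)=a^2\lambda\ge y_{\mub'}(\mathbf x)-3\Delta$.
\item For the other types, $y_\mub(\mathbf x)=y_{\mub'}(\mathbf x)$.
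\end{itemize}
Every slice therefore consists of one point $U(\mathbf x,y,\mathbf g)$ for each pair $(\mub',z)$, with $y_{\mub'}(\mathbf x)-3\Delta\le y\le y_{\mub'}(\mathbf x)$. Any two slices are within Hausdorff distance $\Delta/2$, and H1 holds.

In both cases, \eqref{eq:lift} gives $\|\uf\|\le1$ and $d_n(\Sm)\le2/3$. Let
$$\ub^*_{\mub,z}:=U\big(\mathbf x^*_{\mub,z},\,y_\mub(\mathbf x^*_{\mub,z}),\,\mathbf g\big).$$
For fixed $\mub$, the law of $\ub^*_{\mub,z}$ equals that of $\uf$ if $\kappa=1$, and is at most twice that law if $\kappa=2$.

\textit{Step 4: what an algorithm can learn.} Given the output $\dod$, let $\hat P_\mub$ be the orthogonal projector onto the column space of $\dod_\mub$. It has rank at most $n$, and $\|\ub-\dod_\mub\dod_\mub^\top\ub\|\ge\|\ub-\hat P_\mub\ub\|$ for all $\ub$.

Since $\mathbf g$ is symmetric and independent of the rest of $z$, it contributes to the second moment matrix of $3\ub^*_{\mub,z}$ a separate block, of norm at most $4/(8D)$. By Step 2, the whole matrix is bounded above by
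$$\frac1{2D}\mathbb I+\frac{q\beta}{4nk}\sum_{(i,j)\in\mathcal P}\sigma_{ij}^\mub\Big[(\mathbf b_i-\mathbf m_i^\mub)\mathbf e_j^\top+\mathbf e_j(\mathbf b_i-\mathbf m_i^\mub)^\top\Big].$$
Define the array $B_{ij}^\mub:=\langle\hat P_\mub(\mathbf b_i-\mathbf m_i^\mub),\mathbf e_j\rangle$, whose squared entries sum to at most $2nG$. By \eqref{eq:aligned} and \eqref{eq:lift},
\begin{equation}\label{eq:risk}
9\,\E_{\mub,z}\|\ub^*_{\mub,z}-\hat P_\mub\ub^*_{\mub,z}\|^2-4\ \ge\ \frac{a^2\Delta}8-\frac{q\beta}{2nkG}\langle\boldsymbol\sigma,B\rangle,
\end{equation}
where $\langle\boldsymbol\sigma,B\rangle:=\sum_{\mub,i,j}\sigma_{ij}^\mub B_{ij}^\mub$.

Condition on the training parameters and on the randomness of the algorithm, all of which are independent of $\boldsymbol\sigma$. A snapshot of type 1 depends on $\boldsymbol\sigma$ through a single sign, and the other snapshots do not depend on it at all. If $N_1$ snapshots have type 1, then $B$ ranges over a fixed set of at most $2^{N_1}$ arrays. We argue as in Massart's finite class lemma \cite{massart}. By Jensen's inequality, the density bound of Step 1 and $\cosh x\le e^{x^2/2}$, the conditional expectation satisfies
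$$\exp\big(x\,\E\langle\boldsymbol\sigma,B\rangle\big)\le2^{N_1+nG}e^{x^2nG}\qquad\text{for all }x>0.$$
Optimizing over $x$ gives $\E\langle\boldsymbol\sigma,B\rangle\le\sqrt{3nG(N_1+nG)}$. Since $\E N_1=Nq/4$, the expectation of the term subtracted in \eqref{eq:risk} is at most
$$\frac\Delta4\Big(\frac{3Nq}{4nkG}+\frac3k\Big)^{1/2}.$$
This does not exceed $a^2\Delta/16$, provided that
\begin{equation}\label{eq:cond}
k\ge k_0:=\lceil96/a^4\rceil\qquad\text{and}\qquad N\le\frac{a^4}{24}\,\frac{nk}q\,G.
\end{equation}
Under \eqref{eq:cond}, there is therefore a tuple $\boldsymbol\sigma$ for which
$$\E_{\rm data}\,\E_{\mub,z}\|\ub^*_{\mub,z}-\hat P_\mub\ub^*_{\mub,z}\|^2\ge\frac49+\frac{a^2\Delta}{144}.$$
If $\kappa=1$, the mean square error thus exceeds $\E_\mub[d_n(\Sm)^2]$ by at least $a^2\Delta/144$. For both values of $\kappa$, the inequality $(x-\frac23)_+\ge\frac12(x^2-\frac49)$ on $[0,1]$ and the comparison of laws in Step 3 give
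$$\E_{\rm data}\,\mathcal E(\dod)\ge\frac{a^2\Delta}{576}.$$

\textit{Step 5: choice of $k$.} From the definitions in Step 1,
$$\begin{array}{lll}
\Delta=2k^{-1/2},&nk/q=4n/\Delta^2,&\text{if }k\le n;\\[2pt]
\Delta=2nk^{-3/2},&nk/q=(2n/\Delta)^{4/3},&\text{if }k\ge n\text{ and }\kappa=1;\\[2pt]
\Delta=2\sqrt n/k,&nk/q=2n^{3/2}/\Delta,&\text{if }k\ge n\text{ and }\kappa=2.
\end{array}$$
As $k$ grows, $\Delta$ decreases to zero, by a factor of at most $3$ at each step. At $k=k_0$ it is at least $2k_0^{-3/2}$. Hence, for $\eps\le\eps_0:=a^2k_0^{-3/2}/300$, some $k\ge k_0$ satisfies $600\eps\le a^2\Delta\le1800\eps$. For this $k$, both lower bounds in Step 4 exceed $\eps$. Since $G\ge\Delta^{-p/\alpha}$, the bound on $N$ in \eqref{eq:cond} is at least $c\,\eps^{-p/\alpha}\Phi_\kappa$, with $c>0$ depending only on $p/\alpha$.
\end{proof}

\end{document}
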